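# Data-Oriented Parsing Approximates Posterior Sampling on Long Sentences from Positive Latent Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-oriented parsing (DOP) is an early and influential form of exhaustive pattern learning. Its original estimator, DOP1, is inconsistent (Johnson, 2002), and Shen (2011) left its justification open. In this article, we determine what DOP1 does on long sentences that it has never seen. We assume that binary trees come from a fixed latent-variable context-free grammar in which every rule has positive weight. The treebank has $N$ words, all sentences are much longer than $\log N$, and the test length $m$ is $N^{o(1)}$.

Under these assumptions, every parser that uses nearly the fewest possible treebank fragments behaves, on average over the treebank, like a sample from the true posterior. Both the relative entropy and the total squared error of the bracket probabilities are $o(m)$. This covers the most probable parse and the most probable derivation of DOP1, as well as shortest-derivation parsing. Their bracket accuracy is asymptotically at least the square of the Bayes accuracy, and a vote over a growing number of independent treebanks attains the Bayes accuracy.

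## 1 Introduction

Exhaustive pattern learning (EPL) extracts all overlapping structures from the training data and uses them as building blocks. In parsing, it goes back to Bod (1992). His DOP1 grammar contains every fragment of every training tree, weighted by relative frequency.

The method has resisted statistical explanation. Johnson (2002) proved that DOP1 is biased and inconsistent. Bod (2000) found that good parses can be obtained with no probabilities at all, by choosing a derivation with the fewest fragments. Zollmann and Sima'an (2005) constructed a different estimator that is consistent. However, consistency concerns a fixed distribution, under which each possible sentence eventually appears in the training data. It says little about sentences that must be assembled from many pieces.

Shen (2011) showed that EPL weights for monotonic translation approximate an ensemble of maximum likelihood grammars. That result compares two estimators and does not bound the error of either. Shen also noted that his argument does not reach DOP1, and posed the justification of DOP1 as an open problem.

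In this article, we compare the output of DOP1 with the truth. The source is a binary context-free grammar with latent states and positive rule weights, and sentences are long compared with the logarithm of the treebank size. Assumptions 1 and 2 give the exact conditions. Under them, we prove the following.

1. Any nearly shortest derivation yields an approximate sample from the true posterior, however ties are broken. The parser never sees the latent states and does not know how many there are.
2. DOP1 selects nearly shortest derivations.
3. The resulting bracket accuracy equals that of an exact posterior sample, up to $o(1)$. The error is therefore asymptotically at most twice the Bayes error.
4. Voting over many disjoint parts of the treebank removes the remaining gap.

The reason for the first statement is that a fragment carries about $\log N$ nats, namely its address in the treebank. A shortest derivation needs almost all of this information to spell out the sentence, so almost none is left to bias the tree. To pass from information to accuracy, we also prove that the true posterior probability of a typical bracket is nearly determined by nearby words.

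Section 2 defines the parsers, and Section 3 presents the results. Section 4 discusses their limits and the earlier ideas they use, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Formalizing Data-Oriented Parsing

### 2.1 Trees and Fragments

Fix a finite set of at least two **words** and a finite set of **labels**, including a start label $S$. Words are the input symbols, and may be part-of-speech tags.

In a **tree**, every node has a label and two ordered children. Each child is a node or a word. Words do not count as nodes. The **size** of a node is the number of words below it, so a tree of size $m$ has $m-1$ nodes. A **parse** of a sentence $x$ is a tree with yield $x$ and root label $S$.

A **fragment** is a nonempty connected set of nodes together with their children. A child node outside the set keeps its label and is called a **site**. An **occurrence** is a fragment at a particular place in the treebank. A **derivation** of $x$ is a parse of $x$ with a partition of its nodes into fragments that occur in the treebank. We write $k_{\min}(x)$ for the least number of fragments in a derivation of $x$.

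### 2.2 The DOP1 Grammar

Let $\#(f)$ be the number of occurrences of a fragment $f$, and let $Z_A$ be the total number of occurrences with root label $A$. DOP1 gives a fragment with root label $A$ the weight
$$\#(f)/Z_A .$$
The weight of a derivation is the product of its fragment weights. The weight of a parse is the sum of the weights of its derivations.

### 2.3 Economical Parsers

A parser maps the treebank and a sentence $x$ to a parse $\hat t$ of $x$, possibly at random. We call it **economical** if, for each $\epsilon>0$, with probability tending to one, $\hat t$ has a derivation with at most $(1+\epsilon)k_{\min}(x)$ fragments. The limit is specified in Assumption 2.

A **bracket** is a span with a label. Let $\mathbf 1_t$ be the indicator vector of the brackets of a tree $t$. If $t$ is the correct parse and has size $m$, the accuracy of a parser is
$$\mathrm{Acc}=\frac{\mathrm E\langle \mathbf 1_{\hat t},\mathbf 1_t\rangle}{m-1}.$$
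For binary trees, this equals expected labelled precision, recall and $F_1$. The **Bayes accuracy** $\mathrm{Acc}^*$ is the largest accuracy of any function of $x$.

## 3 Theoretical Justification of Data-Oriented Parsing

We first describe the source, then state the two theorems, and then derive their corollaries. Logarithms are natural and norms are Euclidean. The letters $c,C$ denote positive constants that may depend on the grammar and on fixed parameters. "With high probability" means with probability tending to one.

### 3.1 A Latent Source Model

We use a latent-variable grammar in the style of Matsuzaki et al. (2005). It has finitely many **states**. Each state carries a label, each label is carried by some state, and the start state $a_0$ carries $S$. A rule $a\to\beta_1\beta_2$ rewrites a state into two symbols, each of which is a state or a word.

An **annotated** tree or fragment has states in place of labels. Its weight $w(\cdot)$ is the product of its rule weights. Let $P^a_m$ be the distribution proportional to $w$ on annotated trees with root state $a$ and size $m$, and put $P_m=P_m^{a_0}$.

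**Assumption 1.** *The grammar is fixed, and every rule $a\to\beta_1\beta_2$ has positive weight.*

**Assumption 2.** *The training trees and the test tree are independent, with distributions $P_{M_1},\dots,P_{M_n}$ and $P_m$. The parser sees the training trees with labels only, and the yield $x$ of the test tree. As $N=\sum_iM_i\to\infty$,*
$$\frac{\min_i M_i}{\log N}\to\infty,\qquad \frac{m}{\log N}\to\infty,\qquad \frac{\log m}{\log N}\to0 .$$

For example, all sentences may have the same length $m$. The treebank may also be a single long tree, in analogy with the single string pair of Shen (2011).

We normalize the weights as follows. The size generating functions satisfy
$$T_a=\sum_{\beta_1,\beta_2}w(a\to\beta_1\beta_2)T_{\beta_1}T_{\beta_2},$$
where $T_\sigma(\zeta)=\zeta$ for a word $\sigma$. This polynomial system is nonlinear, proper, irreducible and aperiodic, with nonnegative coefficients. For such systems, the Drmota–Lalley–Woods theorem (Flajolet and Sedgewick, 2009, Theorem VII.6) gives a common radius $\zeta_0$ and $[\zeta^j]T_a\sim C_a\zeta_0^{-j}j^{-3/2}$ with $C_a>0$.

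Multiplying each rule weight by $T_{\beta_1}(\zeta_0)T_{\beta_2}(\zeta_0)/T_a(\zeta_0)$ leaves every $P_m^a$ unchanged. We may therefore assume that $w$ is a probabilistic grammar that generates a finite tree almost surely. Call its distribution from state $a$ by the name $P^a$. Then
$$z_a(j):=P^a(\text{size}=j)\sim c_a j^{-3/2},\tag{1}$$
and $z_a(j)>0$ for all $j\ge2$. Write $z=z_{a_0}$.

Let $e^{-\kappa}$ be the least rule weight, and let $\alpha=1-e^{-\kappa}$. Given the rest of the annotated tree, a word takes any particular value with probability at most $\alpha$. Hence
$$P_m(x\text{ has prescribed words at }u\text{ prescribed positions})\le\alpha^u.\tag{2}$$
Every annotated parse has $P_m$-probability at least $e^{-\kappa m}$. So the information $I(x)=-\log P_m(x)$ satisfies
$$m\log(1/\alpha)\le I(x)\le\kappa m.\tag{3}$$
In particular, the test sentence appears in the treebank with probability at most $N\alpha^m\to0$.

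An **$R$-block** is a maximal subtree of size at most $R$, where a single word counts as a subtree. The number $B_R$ of blocks is one more than the number of nodes of size greater than $R$. The **$R$-skeleton** consists of those large nodes with their states, the spans of the blocks, and the root states of the blocks that are not single words.

Given the skeleton, the blocks that are not single words are independent, and a block of size $j$ with root state $a$ has distribution $P_j^a$. They remain independent when $x$ is also given. We write
$$G^R=\mathrm E_{P_m}[\mathbf 1_t\mid x,\ R\text{-skeleton}],\qquad \pi(x)=\mathrm E_{P_m}[\mathbf 1_t\mid x].$$

A statistic **converges exponentially** to a constant if, for every $\epsilon>0$, it differs from that constant by more than $\epsilon$ with $P_m$-probability at most $e^{-c_\epsilon m}$ for large $m$.

### 3.2 Theorem of Posterior Sampling

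Let $Q(\cdot\mid x)$ be the distribution of the output $\hat t$ given $x$, averaged over the treebank and any randomness in the parser. Let $\psi(x)=\mathrm E[\mathbf 1_{\hat t}\mid x]$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Every economical parser satisfies*
$$\mathrm E\,\mathrm{KL}\big(Q(\cdot\mid x)\,\|\,P_m(\cdot\mid x)\big)=o(m),\tag{4}$$
$$\mathrm E\,\|\psi(x)-\pi(x)\|^2=o(m).\tag{5}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. The parsers that return the following trees are economical, with any tie-breaking:*

- *the tree of a shortest derivation;*
- *the tree of a most probable DOP1 derivation;*
- *a most probable DOP1 parse;*
- *a parse sampled in proportion to its DOP1 weight.*

*If $x$ has no derivation, the output may be any parse.*

The proofs use five lemmas, each under Assumptions 1 and 2. The first two bound the length of a derivation from above and from below.

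**Lemma 3.** *For every $\epsilon>0$, with high probability $x$ has a derivation and $k_{\min}(x)\log N\le I(x)+\epsilon m$.*

Given a derivation, choose an occurrence for each of its fragments. Call a fragment **isolated** if its occurrence shares no node with the occurrence chosen for any other fragment. Sites are not counted as nodes of an occurrence.

**Lemma 4.** *Fix $0<\epsilon\le1$. With high probability, every derivation of $x$ with $k$ fragments, where $k\log N\le I(x)+\epsilon m$, has the following properties.*

1. *$k\log N\ge I(x)-\epsilon m$.*
2. *For every choice of occurrences, the fragments that are not isolated contain at most $3\epsilon m/\log(1/\alpha)$ words in total.*

For the analysis, we annotate the output $\hat t$. Choose a shortest derivation of $\hat t$ and occurrences of its fragments by a fixed rule. Give the root the state $a_0$, and give every other node the state of the training node it copies. If $\hat t$ has no derivation, use any annotation with root $a_0$. Let $\nu$ be the distribution of the resulting annotated tree.

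**Lemma 5.** *For an economical parser, $\mathrm{KL}(\nu\|P_m)=o(m)$.*

The next lemma concerns the source alone. It says that the large-scale structure of the correct tree adds little to what nearby words reveal about small brackets.

**Lemma 6.** *For every $\epsilon>0$ there are an integer $R$ and a bracket vector $\phi(x)$ such that $\|G^R-\phi(x)\|^2/m$ converges exponentially to a constant that is at most $\epsilon$. Each coordinate of $\phi(x)$ depends on a window of words whose length does not grow with $m$.*

**Lemma 7.** *Let $M=\max_iM_i$. There is a constant $\gamma>0$ such that, for every $\delta>0$, with high probability every treebank fragment has DOP1 weight between $e^{-(\gamma+\delta)M}$ and $e^{-(\gamma-\delta)M}$.*

These lemmas are proved in Appendices A to E. Appendix F supplies three auxiliary facts about random trees.

**Proof of Theorem 1.** The yield has the same distribution under $\nu$ and $P_m$. So (4) follows from Lemma 5 by the chain rule and by erasing the states.

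For (5), fix $\epsilon$ and take $R,\phi$ from Lemma 6. Any event $\mathcal E$ satisfies
$$\nu(\mathcal E)\log\frac1{P_m(\mathcal E)}\le \mathrm{KL}(\nu\|P_m)+\log2.$$
Thus events of exponentially small $P_m$-probability have $\nu$-probability $o(1)$. Since $\|G^R-\phi\|^2\le Cm$,
$$\mathrm E_\nu\|G^R-\phi\|^2\le(\epsilon+o(1))m.$$

Given $x$ and the skeleton, $P_m$ is a product over blocks. By the chain rule, the relative entropies of the conditional block marginals of $\nu$ therefore have expected sum at most $\mathrm{KL}(\nu\|P_m)$. Each block has a bounded number of possible brackets, so Pinsker's inequality gives
$$\mathrm E_\nu\big\|\mathrm E_\nu[\mathbf 1_t\mid x,\text{skeleton}]-G^R\big\|^2=o(m).$$

Combine the last two bounds and condition on $x$. Jensen's inequality yields $\mathrm E\|\psi-\phi\|^2\le(\epsilon+o(1))m$. The same argument with $P_m$ in place of $\nu$ gives this bound for $\pi$. Hence $\mathrm E\|\psi-\pi\|^2\le(4\epsilon+o(1))m$, and $\epsilon$ is arbitrary. ∎

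**Proof of Theorem 2.** A derivation exists with high probability by Lemma 3, which settles the first case. By Lemma 4 and (3), $k_{\min}\ge cm/\log N$ with high probability.

A sentence has at most $C^m$ derivations. Fix $\epsilon$, and apply Lemma 7 with $\delta=\epsilon\gamma/(4+2\epsilon)$. The total weight of derivations with more than $(1+\epsilon)k_{\min}$ fragments, divided by the weight of one shortest derivation, is at most
$$C^m\exp\big(-(\gamma-\delta)(1+\epsilon)Mk_{\min}+(\gamma+\delta)Mk_{\min}\big)=C^me^{-\epsilon\gamma Mk_{\min}/2}.$$
This tends to zero because $M/\log N\to\infty$. So a long derivation is not most probable, a parse with only long derivations is not most probable, and such parses are sampled with probability $o(1)$. ∎

### 3.3 Corollaries on Accuracy and Ensembles

An exact sample from the posterior has accuracy $\mathrm E\|\pi(x)\|^2/(m-1)$.

**Corollary 8.** *Suppose Assumptions 1 and 2 hold. Every economical parser satisfies*
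$$\mathrm{Acc}=\frac{\mathrm E\|\pi(x)\|^2}{m-1}+o(1)\ \ge\ (\mathrm{Acc}^*)^2-o(1).$$
*In particular, $1-\mathrm{Acc}\le2(1-\mathrm{Acc}^*)+o(1)$.*

**Proof.** The output and the correct tree are independent given $x$, so $(m-1)\mathrm{Acc}=\mathrm E\langle\psi,\pi\rangle$. Since $\|\pi\|^2\le m-1$, the equality follows from (5) and the Cauchy–Schwarz inequality.

Every parse $t'$ satisfies $\langle\mathbf 1_{t'},\pi\rangle\le\sqrt{m-1}\,\|\pi\|$. Taking the best parse and then expectations gives $(\mathrm{Acc}^*)^2\le\mathrm E\|\pi\|^2/(m-1)$. ∎

Now run the same parser on $T$ independent, identically distributed treebanks. Let $V$ be the average of the $T$ output bracket vectors. The **ensemble** returns a parse $\bar t$ that maximizes $\langle\mathbf 1_{\bar t},V\rangle$.

**Corollary 9.** *Suppose Assumptions 1 and 2 hold for each treebank, and the parser is economical. Then the ensemble satisfies*
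$$\mathrm{Acc}\ge\mathrm{Acc}^*-\sqrt{2/T}-o(1),$$
*where the $o(1)$ term does not depend on $T$.*

**Proof.** Given $x$, the outputs are independent, with mean $\psi$ and squared norm $m-1$. By (5),
$$\mathrm E\|V-\pi\|^2\le(m-1)/T+o(m).$$
If $t^*$ maximizes $\langle\mathbf 1_{t^*},\pi\rangle$, then
$$\langle\mathbf 1_{t^*}-\mathbf 1_{\bar t},\pi\rangle\le\langle\mathbf 1_{t^*}-\mathbf 1_{\bar t},\pi-V\rangle\le\sqrt{2(m-1)}\,\|\pi-V\|.$$
Take expectations and divide by $m-1$. ∎

For instance, suppose a treebank of $n$ trees of length $m$ satisfies Assumption 2. Split off $\lfloor\sqrt n\rfloor$ parts of $\lfloor\sqrt n\rfloor$ trees each. Every part still satisfies the assumption, so their ensemble is asymptotically Bayes-optimal.

This procedure has no parameter to tune, and with shortest derivations it takes polynomial time. Those derivations can be found in the indexed grammar of Goodman (1996) by charging one unit per fragment, and the vote is maximized by chart parsing.

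### 3.4 Extension to Translation with Reordering

Let the label of a node also record whether its children are swapped in the target language. Let it further record a translation for each child that is a word, chosen from a finite list of possibly empty strings. A tree then determines a translation, as in an inversion transduction grammar (Wu, 1997), and fragments are hierarchical translation rules.

**Corollary 10.** *Suppose Assumptions 1 and 2 hold for trees with these labels. For every economical parser, the expected relative entropy of its translation distribution given $x$, with respect to the true one, is $o(m)$.*

**Proof.** The translation is a function of the tree, so the claim follows from (4) by data processing. ∎

## 4 Discussion

### 4.1 On the Assumptions

Assumption 1 permits arbitrarily small rule weights, but no zeros. It lets the parser join any sequence of constituents cheaply. It also makes every label recursive, which Lemma 7 needs. Grammars with hard constraints, or with a separate layer of preterminal nodes, are not covered.

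The condition $m/\log N\to\infty$ means that the number of fragments in a derivation tends to infinity. We make no claim about shorter sentences, and we give no convergence rate. The results should not be read as numerical predictions for present treebanks. Indeed, Bansal and Klein (2011) found that shortest-derivation parsing needs pruning to be accurate in practice.

### 4.2 On Inconsistency

Theorem 1 does not conflict with Johnson (2002). It makes no claim that the DOP1 weights converge to the source. It describes the selected parse, averaged over treebanks, with error measured per word. It does not imply closeness in total variation.

The gap closed by Corollary 9 can be positive. Take two states with different labels. Before normalization, give weight $2$ to every rule of $a_0$ and weight $1$ to every rule of the other state. The non-root labels are then independent of each other, of the shape and of the words, with probabilities $2/3$ and $1/3$.

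A posterior sample labels a correct non-root span correctly with probability $5/9$, whereas always answering $S$ succeeds with probability $2/3$. Moreover, a posterior sample gets a positive fraction of spans right in expectation. This follows from the Cauchy–Schwarz inequality, since there are only $m-1$ spans of length two and a positive fraction of them are constituents (Lemma 13).

### 4.3 On Earlier Ideas

Lemmas 3 and 4 show that $k_{\min}\log N=I(x)+o(m)$ in probability. This is a tree analogue of the cross-parsing theorem of Ziv and Merhav (1993), which Barnfield et al. (2023) extended beyond Markov sources. Those results count the substrings needed to cover a string. Here fragments have gaps, and our main concern is the hidden tree that they select.

Corollary 8 parallels the nearest-neighbor bound of Cover and Hart (1967). Corollary 9 parallels results on bagged nearest neighbors (Hall and Samworth, 2005), and its vote is the reparsing rule of Sagae and Lavie (2006). Bod (2000) pointed out the preference of DOP1 for short derivations, which Theorem 2 quantifies.

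The entropy argument for Lemma 6 is related in spirit to the pinning method of Montanari (2008). That method reveals extra variables to the observer. We instead insert a constituent, which leaves the distribution of the data almost unchanged.

Latent grammars can also be learned by estimating their parameters, for example by spectral methods under rank conditions (Cohen et al., 2012). Our results concern parsers that fit no latent model at all.

## 5 Conclusion

We have given DOP1 a statistical justification for long sentences from positive latent grammars. In this setting, assembling a sentence from nearly the fewest treebank fragments approximates sampling from the true posterior. One treebank gives at most twice the Bayes error in the limit, and an ensemble over many treebanks attains the Bayes error. Grammars with hard constraints and finite-sample rates remain to be studied.

## Appendix A. Proof for Lemma 3

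**Cutting the sentence.** Fix a small $\delta>0$. By Lemma 13, we can choose $R$ so that the test tree has $B_R\le\delta m$ with high probability. The number of skeletons with at most $\delta m$ blocks is at most
$$\sum_{B\le\delta m}\binom mB C^B\le e^{\eta m},$$
where $\eta>0$ tends to zero with $\delta$. Those with posterior probability below $e^{-2\eta m}$ have total posterior mass at most $e^{-\eta m}$. So, with high probability, the true skeleton has posterior probability at least $e^{-2\eta m}$.

Let $p_i$ be the probability that the root state of block $i$ generates its yield, with $p_i=1$ for a single word. Since $P_m(x,\text{skeleton})\le\prod_ip_i/z(m)$, we obtain for large $m$
$$\sum_i-\log p_i\le I(x)+3\eta m.$$

Give block $i$ the cost $\kappa-\log p_i$, which lies between $\kappa$ and $\kappa R$. Group the blocks from left to right, closing a group when its cost reaches $(1-2\delta)\log N$. Any leftover blocks form a last group, except that a single leftover block joins the previous group. For large $N$, every group has at least two blocks and cost at most $(1-\delta)\log N$. The number of groups is
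$$K\le1+\frac{I(x)+3\eta m+\kappa\delta m}{(1-2\delta)\log N}.\tag{6}$$

Let $y$ be the yield of a group. Its length $\ell$ is $O(\log N)$. Joining its blocks by nodes in state $a_0$ shows that
$$p(y):=P^{a_0}(\text{yield}=y)\ge N^{-1+\delta}.$$

**Finding the groups in the treebank.** We claim that $y$ is the yield of a training node in state $a_0$, except with probability $\exp(-N^{\delta/4})$. Put $q=N^{-1+\delta/2}$.

Suppose first that some $M_i>1/q$. Generate a tree under $P^{a_0}$ by expanding nodes in preorder, and divide the steps into stretches of length $\ell$. If the tree is unfinished when a stretch begins, then with conditional probability at least $e^{-\kappa}p(y)$ that stretch gives the current node a left child in state $a_0$ with yield $y$. The failure probability under $P_{M_i}$ is therefore at most
$$z(M_i)^{-1}\exp(-c\,p(y)M_i/\ell)\le CN^{3/2}\exp(-cN^{\delta/2}/\ell).$$

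Suppose instead that all $M_i\le1/q$. Let $K_i$ count the nodes of size $\ell$ and state $a_0$ in tree $i$. Lemma 11 gives $\mathrm EK_i\ge cM_i\ell^{-3/2}$. Given the tree outside these subtrees, their yields are independent, and each equals $y$ with probability $p(y)/z(\ell)\ge q$. Since $qK_i\le1$, tree $i$ succeeds with probability at least $q\,\mathrm EK_i/2$. All trees fail with probability at most $\exp(-cN^{\delta/2}\ell^{-3/2})$. This proves the claim.

**Joining the groups.** The treebank is independent of the test tree. By a union bound, with high probability all $K\le m$ groups are yields of training subtrees with root label $S$.

Fix $D\ge2$. By Lemma 13, with high probability the first training tree contains the right-branching fragments with $2,\dots,D$ sites, no words, and all labels $S$. At most $1+K/(D-1)$ of these join the groups into a derivation.

Now use (3), (6) and $\log N=o(m)$, taking $\delta$ small and $D$ large. ∎

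## Appendix B. Proof for Lemma 4

Put $k_0=\lceil(\kappa+1)m/\log N\rceil$. By (3), every derivation in the lemma has $k\le k_0$. Assumption 2 gives
$$m^{O(k_0)}=e^{o(m)}.\tag{7}$$

Condition on the treebank. The words of a fragment with $d$ sites form at most $d+1$ runs. A **pattern** consists of:

- a multiset of at most $k_0$ occurrences, each with fewer than $m$ nodes, and with at most $k_0$ sites in total;
- a placement of their runs on disjoint intervals of $\{1,\dots,m\}$.

A sentence **matches** the pattern if it has these words at these positions. Link two occurrences when they share a node, and call the connected classes **clusters**.

We count the patterns with $j$ clusters. Order the occurrences of a cluster by the depth of their roots. Every occurrence after the first has its root $v$ inside an earlier one. Indeed, if no occurrence with a higher root contains $v$, then the entire cluster lies in the subtree at $v$, and the first occurrence also has root $v$.

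The first roots of the clusters can thus be chosen in at most $N^j$ ways, and each other root in at most $k_0m$ ways. Given its root, an occurrence is determined by the steps of its preorder traversal at which sites are met. Each run has at most $m$ placements. By (7), there are at most $N^je^{o(m)}$ patterns with $j$ clusters.

Take a union bound over patterns whose matching probability is below $N^{-j}e^{-\epsilon m}$. With high probability, every pattern that $x$ matches satisfies
$$P_m(\text{match})\ge N^{-j}e^{-\epsilon m}.\tag{8}$$

A derivation with chosen occurrences has $k-1$ sites, and it is a pattern that fixes the whole sentence. If it has $j$ clusters, then (8) gives
$$k\log N\ge j\log N\ge I(x)-\epsilon m.$$
This proves the first claim, and also shows that $(k-j)\log N\le2\epsilon m$.

At most $k-j$ clusters have more than one member. These clusters form a pattern of their own, which fixes some number $u$ of words. By (2) and (8), $\alpha^u\ge e^{-3\epsilon m}$. This proves the second claim. ∎

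## Appendix C. Proof for Lemma 5

**Disjoint occurrences.** Keep $k_0$ from Appendix B. Let $f_1,\dots,f_j$ be annotated fragments, with $j\le k_0$, at most $k_0$ sites in total, and at most $m$ words in total. We claim that
$$\Pr(f_1,\dots,f_j\text{ have node-disjoint occurrences})\le e^{o(m)}N^j\prod_iw(f_i).\tag{9}$$

Let $f_i$ have $d_i$ sites. Fix a fragment $f_i'$ with the same root state, the same sequence of site states, and exactly two words. It has $d_i+1$ nodes, so $w(f_i')\ge e^{-\kappa(d_i+1)}$.

Suppose a training tree of size $M_r$ contains disjoint occurrences of the fragments indexed by a nonempty set $\mathcal J$. Replace each of them by the corresponding $f_i'$. The new tree has a fixed size $M'$ with
$$\max(2,M_r-m)\le M'\le3M_r.$$
The new tree and the roots of the replacements determine the old tree. Hence this event has probability at most
$$\frac{z(M')}{z(M_r)}\prod_{i\in\mathcal J}3M_r\,e^{\kappa(d_i+1)}w(f_i).$$
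By (1), the first factor is at most $Cm^{3/2}$. Multiply over the independent training trees that are used, and sum over assignments of fragments to trees. The factors $M_r$ sum to $N^j$, and (7) gives (9).

**Bounding the output distribution.** Fix $0<\epsilon\le1$. Call the outcome **good** if the derivation used to annotate $\hat t$ has $k\log N\le I(x)+\epsilon m$, and its non-isolated fragments contain at most $u=3\epsilon m/\log(1/\alpha)$ words. For an economical parser, Lemmas 3 and 4 and (3) show that the outcome is good with high probability.

Fix an annotated parse $\tau$ with yield $x$. Suppose the outcome is good and the annotated output is $\tau$. The copied training fragments agree with the pieces of $\tau$, except possibly in the states of the $k-1$ sites and of the root of $\tau$. By (7), there are only $e^{o(m)}$ choices for the partition of $\tau$, these $k$ states, and the set of isolated fragments.

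Fix one such choice. Changing $k$ states changes at most $k$ rules, and the non-isolated fragments have at most $u+k$ nodes. Therefore
$$\prod_{f\text{ isolated}}w(f)\le e^{\kappa(u+2k)}w(\tau)\le e^{\kappa u+o(m)}P_m(\tau).$$
The isolated fragments have disjoint occurrences, the treebank is independent of $x$, and $N^k\le e^{\epsilon m}/P_m(x)$. So (9) gives, uniformly in $\tau$,
$$\Pr(\text{good, output }\tau)\le P_m(x)\cdot\frac{e^{\epsilon m}}{P_m(x)}\cdot e^{\kappa u+o(m)}P_m(\tau)\le e^{C_1\epsilon m}P_m(\tau)$$
for large $N$, where $C_1=2+3\kappa/\log(1/\alpha)$.

On the set where $\nu(\tau)>2e^{C_1\epsilon m}P_m(\tau)$, at least half of the mass comes from outcomes that are not good. This set therefore has $\nu$-probability $o(1)$. Since $\log(\nu(\tau)/P_m(\tau))\le\kappa m$ everywhere,
$$\mathrm{KL}(\nu\|P_m)\le C_1\epsilon m+o(m).$$
The constant $C_1$ does not depend on $\epsilon$, so the lemma follows. ∎

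## Appendix D. Proof for Lemma 6

**Step 1: choosing $R$.** Brackets longer than $R$ are determined by the $R$-skeleton. So $\|\mathbf 1_t-G^R\|^2$ is a sum of local functions in the sense of Lemma 13, and $\mathrm E\|\mathbf 1_t-G^R\|^2/m$ has a limit $e(R)\le1$.

For $R'>R$, the $R$-skeleton determines the $R'$-skeleton. Orthogonality of conditional expectations gives
$$\mathrm E\|G^R-G^{R'}\|^2/m\to e(R')-e(R).$$
Thus $e$ is nondecreasing and bounded. Fix $\delta>0$. Choose $R\ge2$ so that $e(R')-e(R)\le\delta$ for all $R'>R$, and so that the limit of $B_R/m$ is at most $\delta$.

Let $g_j$ be the restriction of $G^R$ to brackets that start at word $j$ and have length at most $R$.

**Step 2: a window and a hint.** Let $L$ be large. In this appendix, $o(1)$ refers to letting first $m\to\infty$ and then $L\to\infty$. Constants do not depend on $L$.

In the **basic experiment**, draw $t\sim P_m$, draw $\lambda$ uniformly from $\{L+1,\dots,2L\}$, and draw an interval $J$ of $\lambda$ positions uniformly. The window $W$ consists of the words of $J$ and $L^4$ words on each side, padded with blanks if necessary.

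Consider the largest subtree that contains $J$ and at most $L^4$ other words. The hint $U$ records its root state and how far it extends on each side of $J$. Put $U=\bot$ if there is no such subtree. Thus $U$ takes at most $CL^8$ values.

If $U=\bot$, some gap inside $J$ separates the two children of a node of size greater than $L^4$. By Lemma 11, this has probability $O(1/L)$. Otherwise, the subtree is a $(\lambda+L^4)$-block. For $j\in J$, the restriction of $G^{\lambda+L^4}$ to the coordinates of $g_j$ is then a function $h_j(W,U)$. Set $h_j(W,\bot)=0$. Step 1 gives
$$\mathrm E\,\frac1\lambda\sum_{j\in J}\|g_j-h_j(W,U)\|^2\le\delta+o(1).\tag{10}$$

By Lemma 13, the distribution of $(W,U)$ has a limit as $m\to\infty$. Draw $U'$ from the limiting conditional distribution of $U$ given $W$, using fresh randomness. For windows outside the limiting support, put $U'=\bot$. We will show that $U'$ can replace $U$ in (10) at the cost of a constant factor.

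**Step 3: inserting a constituent.** Fix a state $a$ and an annotated tree $s$ of size $\ell$. A **hook** is a node in state $a$ whose left child is a word and whose right subtree is $s$.

After the basic experiment, choose a position $i$ uniformly in $J$, measured from its left end. Replace the word there by a hook having that word as its left child. This gives a tree $\tilde t$, an interval $\tilde J$ of length $\lambda+\ell$, a window $\tilde W$, and a marked hook $v$. The hint $U$ does not change.

As a reference, draw $\tilde t\sim P_{m+\ell}$ and a uniform interval $\tilde J$ of length $\lambda+\ell$. Under insertion, the probability of $(\tilde t,\tilde J,v)$ is the reference probability of $(\tilde t,\tilde J)$ times
$$\frac{z(m+\ell)}{z(m)}\cdot\frac{\theta(v)}\lambda,\qquad\text{where }\theta(v)=\frac{w(t)}{w(\tilde t)}.\tag{11}$$
The ratio $\theta(v)$ depends only on the hook and the rule at its parent, and
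$$e^{-\kappa}\le w(s)\theta(v)\le e^{2\kappa}.\tag{12}$$

We show that insertion is nearly invisible once the mark is erased. For a node $v'$, put
$$\xi(v')=\sum_{\text{hook children }v\text{ of }v'}\theta(v)\;-\;\#\{\text{word children of }v'\}.$$
This has mean zero under every $P^b$. Indeed, multiplying by $\theta$ turns the probability of a hook child into the probability of the word that it replaced. By Lemma 12, the sum of $\xi$ over a tree drawn from $P_j^b$ has expected absolute value at most $Cj^{2/3}$.

Cut the reference tree into $R_0$-blocks, where $R_0=\lfloor\sqrt L\rfloor>\ell$. Each hook lies within a block, so
$$\Big|\sum_{\text{hooks }v\subset\tilde J}\theta(v)-\lambda\Big|\le\sum_{\text{blocks inside }\tilde J}\Big(C+\Big|\sum_{v'\in\text{block}}\xi(v')\Big|\Big)+CR_0.$$
The last term covers the two boundary blocks. A given block lies inside $\tilde J$ with probability $O(L/m)$. By Hölder's inequality and Lemma 11, the sum of $(\text{size})^{2/3}$ over all blocks has expectation at most $CmR_0^{-1/6}$. The right side therefore has expectation
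$$O(LR_0^{-1/6}+R_0)=O(L^{11/12}).$$

By (1) and (11), for large $m$ the distribution of $(\tilde t,\tilde J)$ under insertion is within $O(L^{-1/12})$ of the reference in total variation. The reference is within $\ell/L$ of the basic experiment at size $m+\ell$. Since the distribution of $(W,U)$ converges, the distributions of $(\tilde W,U)$ and $(W,U)$ are within $\eta=O(L^{-1/12})$ of each other for large $m$.

**Step 4: the mark says little about the hint.** The pairs $(\tilde W,i)$ and $(W,i)$ determine each other, and $i$ is independent of $U$ given $W$. So the conditional mutual information of $U$ and $i$ given $\tilde W$ equals
$$H(U\mid\tilde W)-H(U\mid\tilde W,i)=H(U\mid\tilde W)-H(U\mid W).$$
Couple copies of $(\tilde W,U)$ and $(W,U)$ so that they differ with probability at most $\eta$. Conditioning on whether they differ bounds the last expression by
$$H_2(\eta)+\eta\log(CL^8)=o(1),$$
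where $H_2$ is the binary entropy.

By Pinsker's inequality, redrawing $U$ given $\tilde W$ changes the distribution of $(\tilde W,i,U)$ by $o(1)$. We may use the limiting conditional distribution for this redraw, at a further cost $O(\eta)$. Hence, under insertion,
$$\mathrm Ef(\tilde W,U',i)=\mathrm Ef(\tilde W,U,i)+o(1)$$
for any $f$ that is bounded uniformly in $m$ and $L$.

Rewrite both sides with (11), and replace the reference by the basic experiment at a cost $o(1)$. Identify each hook with its position in $J$. If $f\ge0$, then (12) gives, in the basic experiment,
$$\mathrm E\,\frac1\lambda\sum_{\text{hooks }v\subset J}f(W,U',v)\le e^{3\kappa}\,\mathrm E\,\frac1\lambda\sum_{\text{hooks }v\subset J}f(W,U,v)+o(1).\tag{13}$$
The factor $e^{3\kappa}$ does not depend on the type $(a,s)$ of the hook.

**Step 5: covering the words by hooks.** Call an edge **special** if it leads to a right child node whose sibling is a word. On the path from the root to word $j$, take the lowest special edge that is followed by at least $R$ further edges, if there is one. Its upper node is the **carrier** of $j$.

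A carrier is a hook of some type $(a,s)$, and $s$ has more than $R$ words. So $s$ and the position of $j$ in $s$ determine $g_j$. They also determine whether this hook is the carrier of $j$.

Take $\Lambda,\mu,\rho$ from Lemma 13. Define $\Lambda'$ like $\Lambda$, but without counting special edges. Let $\mathbf u_a$ be the expected number of word children of a node in state $a$. Summing over paths gives
$$\sum_{s'}\rho(s')\,\#\{\text{words carried by the root of }s'\}=\sum_{d\ge0}\mu(\Lambda-\Lambda')(\Lambda')^d\Lambda^{R-1}\mathbf u.$$
We have $\mu\Lambda=\mu$, and $\Lambda'\le(1-c)\Lambda$ by Assumption 1. So the series telescopes to $\mu\Lambda^{R-1}\mathbf u=\mu\mathbf u$. Every node has two children, so $\mu\Lambda\mathbf 1+\mu\mathbf u=2$, and hence $\mu\mathbf u=1$.

By Lemma 13, finitely many hook types therefore carry all but an arbitrarily small fraction of the words. Choose them so that the remaining words contribute at most $\delta+o(1)$ to any average of squared errors as in (10). This is possible because the dimension of $g_j$ is fixed.

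Apply (13) to each chosen type, with
$$f(W,U,v)=\sum_{j\text{ carried by }v}\|g_j-h_j(W,U)\|^2,$$
where $g_j$ is read from $s$. Each word has at most one carrier. Only boundedly many words of $J$ have a carrier of a chosen type that extends outside $J$. Summing over types and using (10), we get
$$\mathrm E\,\frac1\lambda\sum_{j\in J}\|g_j-h_j(W,U')\|^2\le(e^{3\kappa}+1)\delta+o(1).$$

**Step 6: the predictor.** Fix $L$ so large that the last error term is at most $\delta$ for large $m$. Define $\phi_j(x)$ by averaging $h_j(W,U')$ over $U'$, over the $\lambda$ intervals that contain $j$, and over $\lambda$. Put $\phi_j=0$ within distance $L^4+2L$ of the ends of the sentence. Let $\phi$ consist of these coordinates, with zeros on brackets longer than $R$. Then
$$\|G^R-\phi\|^2=\sum_j\|g_j-\phi_j\|^2+B_R-1.$$
After division by $m$, this converges exponentially by Lemma 13. By convexity, its limit is at most $(e^{3\kappa}+3)\delta$. Taking $\delta$ small proves the lemma. ∎

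## Appendix E. Proof for Lemma 7

Let $F(v)$ be the number of fragments rooted at a node $v$. As in Goodman (1996), $F(v)=\prod(1+F(v'))$, where the product is over the child nodes $v'$. By induction,
$$\log F(v)=\sum_{v'\text{ strictly below }v}\log\big(1+1/F(v')\big).\tag{14}$$
Each term lies in $(0,\log2]$ and depends only on the subtree at $v'$. Truncate to finitely many subtree types and apply Lemma 13. This shows that $\log F(\text{root})$, divided by the size of the tree, converges exponentially to
$$\gamma=\sum_s\rho(s)\log\big(1+1/F(s)\big)>0.$$
Since $Ne^{-c\min_iM_i}\to0$, the convergence holds simultaneously for all training trees. Hence $Z_A\le Ne^{(\gamma+o(1))M}$ with high probability.

For the lower bound, take a tree of size $M$ and move from its root to the larger child $D$ times. Under any $P_j^a$, (1) bounds the probability that both children of the root have size greater than $d$ by
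$$C\sum_{d<i\le j/2}i^{-3/2}\le Cd^{-1/2}.$$
So all $D$ visited nodes have size at least $M-Dd$, except with probability $CDd^{-1/2}$.

Given the shape and all other states and words, each visited node has label $A$ with probability at least $c$. So one of them has label $A$, except with probability $(1-c)^D$. By (14), such a node has $\log F\ge\log F(\text{root})-Dd\log2$. Taking $D$ large and then $d$ large gives $Z_A\ge e^{(\gamma-o(1))M}$ with high probability.

Finally, every treebank fragment satisfies $1\le\#(f)\le N=e^{o(M)}$. ∎

## Appendix F. Lemmas 11 to 13 and Their Proofs

These lemmas use only Assumption 1. Lemma 13 is a law of large numbers for subtrees of the kind studied by Aldous (1991).

**Lemma 11.** *Under $P_m^a$, for $2\le j<m$, the expected number of nodes of size $j$ in any given state is within constant factors of*
$$m^{3/2}j^{-3/2}(m-j+1)^{-1/2}.$$
*Consequently, $\mathrm EB_R\le CmR^{-1/2}$ for $1\le R\le m$. The constants depend only on the grammar.*

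**Proof.** Replace the subtree at such a node, in state $b$, by a marked word. Outside the subtree, this changes one rule. So the expectation is within constant factors of
$$(m-j+1)\,z_a(m-j+1)\,z_b(j)/z_a(m).$$
Apply (1). The sizes $R<j\le m/2$ then contribute $O(mR^{-1/2})$, and larger sizes contribute $O(\sqrt m)$. ∎

**Lemma 12.** *Let $\xi(v)$ be a function of a fixed number of top levels of the annotated subtree at $v$, with mean zero under every $P^b$. Then*
$$P_m^a\Big(\Big|\sum_v\xi(v)\Big|>u\Big)\le Cm^{3/2}e^{-cu^2/m}.$$

**Proof.** Under $P^a$, reveal the rules in preorder. Let $X_i$ be the sum, over nodes expanded in the first $i$ steps, of the conditional expectations of $\xi(v)$ given those steps. Keep $X_i$ constant after the tree is complete.

Each new term has conditional mean zero before its node is expanded, so $X_i$ is a martingale. A step changes only the terms of the expanded node and of boundedly many ancestors, so the increments are bounded. On trees of size $m$, $X_{m-1}=\sum_v\xi(v)$. Apply the Azuma–Hoeffding inequality and divide by $z_a(m)$. ∎

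Let $\Lambda_{ab}$ be the expected number of children in state $b$ of a node in state $a$. Call a uniformly bounded family $f_j(t)$ **local** if there is an $r$ with the following property. Whenever words $j-r,\dots,j+r$ exist, $f_j(t)$ is a fixed function of the smallest annotated subtree containing them, with word $j$ marked.

**Lemma 13.** *There is a positive probability vector $\mu$ with $\mu\Lambda=\mu$. For an annotated tree $s$ with root state $a$, put $\rho(s)=\mu_aw(s)$. Then $\sum_s\rho(s)=1$, and the following statistics converge exponentially:*

1. *the number of subtrees equal to $s$, divided by $m$, to $\rho(s)$;*
2. *$B_R/m$, to a constant that tends to zero as $R\to\infty$;*
3. *$m^{-1}\sum_jf_j(t)$, to a constant, for every local family.*

**Proof.** Let $\mu^{(m)}$ be the empirical distribution of the states of the nodes. Apply Lemma 12 to the number of children in state $b$, minus its mean given the parent's state. It shows that $\mu^{(m)}\Lambda-\mu^{(m)}$ converges exponentially to zero.

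By compactness, $\Lambda$ fixes a probability vector $\mu$. Since $\Lambda$ is positive, the Perron–Frobenius theorem shows that $\mu$ is positive and unique. Compactness then gives exponential convergence of $\mu^{(m)}$ to $\mu$.

For the first statistic, apply Lemma 12 to
$$\mathbf 1\{\text{subtree}=s\}-w(s)\mathbf 1\{\text{state}=a\}.$$
The limits sum to one because the grammar generates finite trees almost surely.

For the second statistic, note that $B_R$ equals $m$ minus the number of nodes of size at most $R$.

For the third, discard the words within distance $r$ of an end of their $R$-block. This changes the sum by at most $CB_R$, with $C$ independent of $R$. What remains has the form $\sum_{\text{blocks}}\chi(\text{block})$, where $\chi$ vanishes on single words. It equals
$$\sum_{v:\ \text{size}\le R}\Big(\chi(v)-\sum_{\text{children }v'}\chi(v')\Big),$$
which is a finite linear combination of subtree counts. After division by $m$, it therefore converges exponentially. Letting $R\to\infty$ and using the second statistic completes the proof. ∎
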